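# The Sign of the Lavrentiev Parameter: Oscillating Multipliers and Fragmented Active Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state constraint $y\ge y_c$ can be regularized by $y+\varepsilon u\ge y_c$ or, to obtain feasible controls, by $y-\varepsilon u\ge y_c$. We ask whether the regularized problems recover the active set and the Lagrange multiplier. We consider the Poisson equation with smooth radial data, strictly inactive control bounds, and a contact ball on which the multiplier has a positive density. With the plus sign, the active set is a ball and the multipliers converge locally uniformly inside it. With the minus sign, the multipliers oscillate with a nonvanishing amplitude given by a convex envelope, and the active set is cut by at least $c\,\varepsilon^{-1/10}$ inactive rings. Under nondegeneracy conditions we find the asymptotic number of rings, including the constant.

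**Keywords.** Optimal control, state constraints, Lavrentiev regularization, active sets, Lagrange multipliers

**Mathematics Subject Classification (2020).** Primary 49K20, secondary 49N10, 35B25, 35R35

## 1. Introduction

We study the problem

$$
(\mathrm P)\quad\begin{cases}\min\ \frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\nu2\|u\|^2_{L^2(\Omega)}\\ -\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega\\ 0\le u\le b\ \text{ in }\Omega,\qquad y\ge y_c\ \text{ in }\Omega'.\end{cases}
$$

Here $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain, $\Omega'\Subset\Omega$ is open, $\nu,b>0$, and $y_c,y_d\in C^\infty(\bar\Omega)$. Replacing the state constraint by
$$y\pm\varepsilon u\ge y_c\quad\text{a.e. in }\Omega'$$
gives the regularized problems $(\mathrm P^\pm_\varepsilon)$.

The multiplier of (P) is a measure, see Casas [3]. It typically consists of a density on the contact set and a surface part, see Bergounioux and Kunisch [2]. Meyer, Rösch and Tröltzsch [8] introduced the Lavrentiev regularization to obtain multipliers that are functions. Cherednichenko and Rösch [5] proved the error bound $O(\sqrt\varepsilon)$ for both signs, and proposed $(\mathrm P^-_\varepsilon)$ because its solutions are feasible for (P). Further estimates are due to Cherednichenko, Krumbiegel and Rösch [4], and Hinze and Meyer [6] proved weak convergence of regularized multipliers. Lorenz and Rösch [7] compare the two signs with regard to feasibility and show that inactive constraints remain inactive.

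These results do not say whether *active* constraints remain active, or whether the multipliers converge where their limit is smooth. We show that the answer depends on the sign.

Suppose that the data are radial, that the control bounds are strictly inactive, and that the contact set is a ball of radius $R$ on which the multiplier has a positive density $g$. Let $\Gamma$ be the greatest convex minorant of $G(r)=r^{(N-1)/2}g(r)$ on $[0,R]$.

- For $(\mathrm P^+_\varepsilon)$, the active set is a ball, and $\mu_\varepsilon=g+O(\varepsilon)$ locally uniformly in $|x|<R$.
- For $(\mathrm P^-_\varepsilon)$, locally uniformly in $0<r<R$,
$$\mu_\varepsilon(r)=g(r)+r^{-(N-1)/2}\,\Gamma(r)\cos\big(r/\sqrt\varepsilon+\phi_\varepsilon\big)+o(1).$$
- For $(\mathrm P^-_\varepsilon)$, at least $c\,\varepsilon^{-1/10}$ inactive rings appear near $r=R$. If $\Gamma'(R)>G'(R)$, their number is asymptotic to an explicit multiple of $\varepsilon^{-1/10}$. On intervals where $\Gamma=G$ and $G''>0$, there is one ring per wavelength $2\pi\sqrt\varepsilon$.

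For the plus sign we also treat general geometries, with the control bounds omitted. The oscillation results are proved only for radial data.

The cause is that $y-\varepsilon u=(1+\varepsilon\Delta)y$ involves a Helmholtz operator, so that the free boundary sends a wave into the contact set. The effect resembles the chattering found by Robbins [10] for third order state constraints. Here, however, the limit problem does not chatter, and the rings are created by the regularization. Our tools are the local energy method, see Antontsev, Díaz and Shmarev [1], and averaging, see Sanders, Verhulst and Murdock [11].

Section 2 collects the optimality conditions, and Section 3 contains estimates in general geometry. The oscillation is determined in Section 4 and the rings are counted in Section 5. Section 6 gives examples.

## 2. Optimality conditions

Let $S=(-\Delta)^{-1}$ with homogeneous Dirichlet data. The following is assumed throughout.

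**Assumption (A).** Problem (P) has a feasible control $\bar u\in H^1_0(\Omega)$ with state $\bar y$ such that the contact set $K=\{x\in\overline{\Omega'}:\bar y=y_c\}$ lies in $\Omega'$, and $\bar\mu:=-\nu\Delta\bar u+\bar y-y_d$ is a nonnegative measure supported in $K$.

This is the optimality system of (P) without multipliers for the control bounds. By convexity, $\bar u$ is the unique solution. In the interior of $K$, the measure $\bar\mu$ has the density
$$g:=\nu\Delta^2y_c+y_c-y_d .$$

**Notation.** The sign of the regularization is $s=\pm1$, and $h=\sqrt\varepsilon$ is small. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. The constants $c,C>0$ do not depend on $\varepsilon$. By $(\mathrm Q^\pm_\varepsilon)$ we denote $(\mathrm P^\pm_\varepsilon)$ without the control bounds. In the radial setting the two problems will have the same solution (Lemma 4.1).

**Lemma 2.1.** *Problem $(\mathrm Q^\pm_\varepsilon)$ has a unique solution $(y_\varepsilon,u_\varepsilon)$ and a unique multiplier $\mu_\varepsilon\in L^2(\Omega')$, extended by zero. With $v_\varepsilon=y_\varepsilon+s\varepsilon u_\varepsilon-y_c$ and $p_\varepsilon=S(y_\varepsilon-y_d-\mu_\varepsilon)$,*
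$$\nu u_\varepsilon+p_\varepsilon=s\varepsilon\mu_\varepsilon\ \text{ in }\Omega,\qquad \mu_\varepsilon\ge0,\quad v_\varepsilon\ge0,\quad\mu_\varepsilon v_\varepsilon=0\ \text{ in }\Omega'.\tag{1}$$
*Moreover, $y_\varepsilon,p_\varepsilon\in C^2(\Omega')$, and in $\Omega'$*
$$u_\varepsilon=\max\Big\{-\frac{p_\varepsilon}\nu,\frac{y_c-y_\varepsilon}\varepsilon\Big\}\ \ (s=1),\qquad u_\varepsilon=\min\Big\{-\frac{p_\varepsilon}\nu,\frac{y_\varepsilon-y_c}\varepsilon\Big\}\ \ (s=-1).\tag{2}$$

*Proof.* The Fredholm operator $S+s\varepsilon$ is injective on $L^2(\Omega')$, since a Dirichlet eigenfunction cannot vanish on an open set. Hence it is bounded below there, and $u\mapsto(Su+s\varepsilon u)|_{\Omega'}$ is onto. This gives feasibility and, by the multiplier rule for surjective constraint operators [12], a unique multiplier. Formula (2) follows from (1). Thus $(y_\varepsilon,p_\varepsilon)$ solves an elliptic system with Lipschitz nonlinearities, which gives the regularity. □

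The *active set* is $\{x\in\Omega':v_\varepsilon(x)=0\}$. We need the following variant of the estimate in [5].

**Lemma 2.2.** *We have $\|u_\varepsilon-\bar u\|\le Ch$ and $\|\mu_\varepsilon\|_{L^1}\le C$.*

*Proof.* Let $d=u_\varepsilon-\bar u$ and write (1) as
$$\nu u_\varepsilon+S(y_\varepsilon-y_d)=(S+s\varepsilon)\mu_\varepsilon.\tag{3}$$
Testing with $-\Delta\chi$, where $\chi\in C_c^\infty(\Omega)$ equals one on $\Omega'$, gives $\|\mu_\varepsilon\|_{L^1}\le C(1+\|d\|)$. Subtracting the equation for $\bar u$ and testing with $d$ gives
$$\nu\|d\|^2\le(\mu_\varepsilon,\,y_c-\bar y-s\varepsilon\bar u)-\langle\bar\mu,Sd\rangle\le\varepsilon b\|\mu_\varepsilon\|_{L^1}-\langle\bar\mu,Sd\rangle.$$

Let $\bar\mu_h$ be a radial mollification of $\bar\mu$ at scale $h$. Since $\bar\mu\in H^{-1}$, we have $\|\bar\mu_h\|\le C/h$ and $|\langle\bar\mu-\bar\mu_h,Sd\rangle|\le Ch\|d\|$. Since $\bar y-y_c$ vanishes on $K$ and has a bounded Laplacian, $(\bar\mu_h,\bar y-y_c)\le Ch^2$. Therefore
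$$-(\bar\mu_h,Sd)\le(\bar\mu_h,\bar y-y_c+s\varepsilon u_\varepsilon)\le Ch^2+Ch\|d\|.$$
Together these estimates give $\nu\|d\|^2\le Ch^2+Ch\|d\|$. □

## 3. Behavior inside the contact set

Put $L=1-s\varepsilon\Delta$. By (1),
$$Ly_\varepsilon=y_c+v_\varepsilon,\qquad L\mu_\varepsilon=\nu\Delta^2y_\varepsilon+y_\varepsilon-y_d\qquad\text{in }\Omega'.$$
We first subtract a smooth solution. Let $\Psi$ be a real radial fundamental solution of $1-s\Delta$, and let $\Psi_h=h^{-N}\Psi(\cdot/h)$. For $f\in C_c^\infty(\mathbb R^N)$, the function
$$\sum_{j=0}^{N}(s\varepsilon\Delta)^jf+\Psi_h*(s\varepsilon\Delta)^{N+1}f$$
is mapped to $f$ by $L$. It equals $f+s\varepsilon\Delta f+O(\varepsilon^2)$ in every $C^k(\bar\Omega)$, because the $L^1$ norm of $\Psi_h$ on bounded sets is $O(h^{-N})$. Applying this twice, after a cutoff, we obtain functions $y^0_\varepsilon=y_c+O(\varepsilon)$ and $g_\varepsilon=g+O(\varepsilon)$ with
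$$Ly_\varepsilon^0=y_c,\qquad Lg_\varepsilon=\nu\Delta^2y^0_\varepsilon+y^0_\varepsilon-y_d\qquad\text{in }\Omega'.$$
They are radial if the data are.

Now let $\xi=x/h$, so that $L=1-s\Delta_\xi$. Put $\kappa=h^4/\nu$ and
$$W=\frac{y_\varepsilon-y^0_\varepsilon}\kappa,\qquad V=\frac{v_\varepsilon}\kappa,\qquad Z=\mu_\varepsilon-g_\varepsilon-V,\qquad P=Z+W.$$
Using $\Delta_\xi^2=(1-L)^2$, we find
$$LW=V,\qquad LZ=(1+\kappa)W-2V,\qquad V=(-Z-g_\varepsilon)_+,\qquad\mu_\varepsilon=(Z+g_\varepsilon)_+.\tag4$$
Since $ZV=-V^2-g_\varepsilon V$, it follows that
$$e:=(W-V)^2+\kappa W^2+g_\varepsilon V=W\,LP-P\,LW.\tag5$$
In the original variables,
$$h^4e=\nu^2(u_\varepsilon+\Delta_xy^0_\varepsilon)^2+\nu(y_\varepsilon-y_\varepsilon^0)^2+\nu g_\varepsilon v_\varepsilon.\tag6$$

Let $D=\{x\in\operatorname{int}K:g(x)>0\}$. In the next two lemmas, derivatives and integrals refer to $\xi$. The $B_\lambda$ are concentric balls in this variable, with $hB_\lambda$ in a fixed compact subset of $D$. There $|\Delta W|^2+|LP|^2+V\le Ce$. For a cutoff $\eta\ge0$, identity (5) yields
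$$\int\eta\,e\le\int|P|\,\big(2|\nabla\eta||\nabla W|+|\Delta\eta||W|\big).\tag7$$

**Lemma 3.1.** *For $\lambda\ge4(N+6)$,*
$$\int_{B_{\lambda/2}}P^2\le C\int_{B_{3\lambda/4}}e+\begin{cases}C\lambda^{-2}\int_{B_\lambda}P^2&\text{if }s=1\\ C\lambda^N&\text{if }s=-1.\end{cases}$$

*Proof.* For $s=1$, multiply $LP$ by $\eta^2P$ and integrate.

For $s=-1$, let $k=N+6$, $q=(k^2-|\xi|^2)_+$ and $\chi=q^4$. Then $L\chi=q^2\big((q-4k)^2+32k^2\big)$ is nonnegative, and it is positive in $B_k$. From $\mu_\varepsilon\ge0$ we have $P\ge-g_\varepsilon-|W-V|$. Hence $\int P\,L\chi=\int\chi\,LP$ implies
$$\|P\|_{L^1(B_2)}\le C\big(1+\|e\|_{L^1(B_k)}^{1/2}\big).$$
Interior regularity gives the same bound for $\|P\|_{L^2(B_1)}$. Now cover $B_{\lambda/2}$ by unit balls. □

**Lemma 3.2.** *The functions $W,Z,\nabla W,\nabla Z$ are bounded on compact subsets of $D$, uniformly in $\varepsilon$.*

*Proof.* Let $\Phi(\lambda)=\lambda^{-N-4}\int_{B_\lambda}(e+P^2)$ and $\tilde W=\lambda^{-4}W(\lambda\,\cdot)$. From $W=V+s\Delta W$ we get
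$$\|\Delta\tilde W\|_{L^2(B_1)}\le\Phi^{1/2},\qquad\|\tilde W\|_{L^1(B_1)}\le C(\Phi+\lambda^{-2}\Phi^{1/2}).$$
Interior regularity and Ehrling's lemma give, for every $\theta>0$,
$$\|\tilde W\|_{H^1(B_{7/8})}\le\Phi^{1/2}\big(\theta+C_\theta(\Phi^{1/2}+\lambda^{-2})\big).$$
Inserting this into (7) and using Lemma 3.1, we obtain
$$\Phi(\lambda/2)\le C\,\Phi(\lambda)\big(\theta+C_\theta(\Phi(\lambda)^{1/2}+\lambda^{-2})\big)+C\lambda^{-4}.$$
Thus there are $\Phi_0>0$ and $\lambda_0$ such that $\Phi(\lambda)\le\Phi_0$ and $\lambda\ge\lambda_0$ imply $\Phi(\lambda/2)\le\Phi_0$.

To start the iteration, take $\lambda=\varrho/h$ with $\varrho$ small and fixed. By (6) and Lemma 2.2, $\lambda^{-N-4}\int_{B_\lambda}e\to0$. If $s=1$, then (3) gives $\varepsilon\|\mu_\varepsilon\|\le\|(S+\varepsilon)\mu_\varepsilon\|\le C$, so that $\lambda^{-N-4}\int_{B_\lambda}P^2$ is bounded. For either sign, Lemma 3.1 now shows $\Phi(\lambda/2)\to0$, uniformly with respect to the center.

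Consequently $\int(e+P^2)$ is bounded on balls of fixed radius, and so are the $L^2$ norms of $W$ and $Z$. Since $0\le V\le|Z|$, system (4) gives $|\Delta W|+|\Delta Z|\le C(|W|+|Z|)$. Interior regularity completes the proof. □

**Theorem 3.3.** *Let $D'\subset D$ be compact. For both signs, the solutions of $(\mathrm Q^\pm_\varepsilon)$ satisfy $\mu_\varepsilon\le C$ and $|u_\varepsilon-\bar u|\le C\varepsilon$ on $D'$. Furthermore:*

(i) *If $s=1$, then $D'$ belongs to the active set for small $\varepsilon$, and $|\mu_\varepsilon-g|\le C\varepsilon$ on $D'$.*

(ii) *If $s=-1$, then $\int_{D'}(W^2+V)\,dx\le Ch^2$.*

*Proof.* The first assertion follows from Lemma 3.2 and
$$u_\varepsilon+\Delta_xy_\varepsilon^0=-s\varepsilon(W-V)/\nu.\tag8$$
As $V$ is bounded, $W^2\le Ce$. Integration by parts then gives $\int\eta^2|\nabla W|^2\le C\int\eta^2e+C\int|\nabla\eta|^2W^2$. We use (7) with $\eta^2$ in place of $\eta$ and absorb:
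$$\int_{B_{3\lambda/4}}e\le C\lambda^{-2}\int_{B_\lambda}(P^2+W^2).$$
For $\lambda=\varrho/h$ this proves (ii).

If $s=1$, Lemma 3.1 shows that $\int(P^2+W^2)$ gains a factor $Ch^2$ whenever $\lambda$ is halved. After finitely many steps, interior regularity gives $Z=O(\varepsilon)$ on $D'$. Hence $\mu_\varepsilon=g+O(\varepsilon)>0$ there. □

With the plus sign, holes are excluded near the boundary of $K$ as well.

**Theorem 3.4.** *Let $s=1$, and let $U\Subset\Omega'$ be an open neighborhood of $K$ with $g>0$ on $\bar U$. Assume that $N\le3$, or that $\Omega,\Omega',U$ are concentric balls and the data are radial. Then, for small $\varepsilon$, no component of $\{v_\varepsilon>0\}$ has its closure in $U$.*

*Proof.* Put $Y=(y_\varepsilon-y_c)/\varepsilon+\varepsilon(y_\varepsilon-y_d)/\nu-\Delta y_c$. Then
$$LY=\Big(\frac1\varepsilon+\frac\varepsilon\nu\Big)v_\varepsilon+\frac\varepsilon\nu(g+\varepsilon\Delta y_d)>0\quad\text{in }U.$$
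In both cases Lemma 2.2 implies $y_\varepsilon\to\bar y$ uniformly on $\partial U$. So $Y>0$ on $\partial U$, and hence in $U$.

Let $O$ be a component with $\bar O\subset U$. In $O$ we have $\mu_\varepsilon=0$, and therefore
$$\Delta v_\varepsilon=Y-v_\varepsilon/\varepsilon,\qquad\nu\Delta^2v_\varepsilon=-(g+\varepsilon\Delta y_d)-v_\varepsilon<0.$$
Thus $\Delta v_\varepsilon$ is superharmonic in $O$ with positive boundary values, so it is positive. Since $v_\varepsilon=0$ on $\partial O$, we get $v_\varepsilon\le0$ in $O$, a contradiction. □

## 4. Oscillation of the multipliers

From now on we also impose the following.

**Assumption (B).** The sets $\Omega=\{|x|<R_0\}$ and $\Omega'$ are concentric balls, and $y_c,y_d$ are radial. We have $K=\{|x|\le R\}$ with $R>0$, and $g>0$ on $K$. Moreover, $0<\bar u<b$ in $\Omega$ and $\partial_r\bar u(R_0)<0$.

By uniqueness, all solutions are functions of $r=|x|$. We fix $R_1>R$, smaller than the radius of $\Omega'$, such that $g>0$ on $[0,R_1]$.

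**Lemma 4.1.** *Let $s=\pm1$ and $\delta>0$. For small $\varepsilon$, the constraint is inactive for $r\ge R+\delta$, and $0<u_\varepsilon<b$ in $\Omega$. In particular, $u_\varepsilon$ is the solution of $(\mathrm P^\pm_\varepsilon)$ and $\mu_\varepsilon$ is its multiplier.*

*Proof.* Away from the origin, $y_\varepsilon\to\bar y$ in $H^2$ as functions of $r$, and $\bar u$ is continuous. There the $p_\varepsilon$ are uniformly Lipschitz, because $\Delta p_\varepsilon$ is bounded in $L^1$. By (1) they converge to $-\nu\bar u$ in $L^1$, hence uniformly. Now (2) shows inactivity for $r\ge R+\delta$.

For $R/2\le r\le R_1$, we average the inequality $y_\varepsilon-y_c\ge-s\varepsilon u_\varepsilon$ over $[r-\ell,r+\ell]$ with $\ell=h^{3/2}$. The $H^2$ bound and Lemma 2.2 give
$$\frac{y_\varepsilon(r)-y_c(r)}\varepsilon\ge-s\bar u(r)-o(1)-C\ell^{-1/2}h-C\ell^{3/2}h^{-2}=-s\bar u(r)-o(1).$$
By (2) and Theorem 3.3, $u_\varepsilon\to\bar u$ uniformly in $\Omega$. Near $\partial\Omega$ we have $\nu\Delta u_\varepsilon=y_\varepsilon-y_d$ and $u_\varepsilon(R_0)=0$, so the convergence holds there in $C^1$. The bounds now follow from (B). □

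Theorems 3.3 and 3.4 and Lemma 4.1 settle the plus sign.

**Corollary 4.2.** *For small $\varepsilon$, the active set of $(\mathrm P^+_\varepsilon)$ is a closed ball whose radius tends to $R$. Moreover, $\mu_\varepsilon=g+O(\varepsilon)$ locally uniformly in $|x|<R$.*

In the rest of Sections 4 and 5, $s=-1$. Recall that $\Gamma$ is the greatest convex minorant of $G=r^{(N-1)/2}g$ on $[0,R]$. It is Lipschitz, it belongs to $C^1(0,R)$, and $\Gamma(0)=0$, $\Gamma(R)=G(R)$. It lies above a small multiple of $r^{\max\{1,(N-1)/2\}}$, so $\Gamma$ and $\Gamma'$ are positive on $(0,R)$.

We remove the first order term of the radial Laplacian. For $\xi=r/h$, write the Hankel function as
$$\sqrt{\pi\xi/2}\,H^{(1)}_{N/2-1}(\xi)=M(\xi)e^{i\psi(\xi)}.$$
Then $\psi'=M^{-2}$ and $M=1+O(\xi^{-2})$, and this expansion may be differentiated [9, §10.18]. Let $t=\psi+\text{const}=\xi+O(1/\xi)$. For a radial function $f$, regard $\hat f=r^{(N-1)/2}f/M$ as a function of $t$. Then $\hat f''+\hat f=\rho\,\widehat{Lf}$ with $\rho=M^4$.

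We drop the hats on $W,V,Z,P$ and write $\hat g$ for $\hat g_\varepsilon$. System (4) becomes
$$W''+W=\rho V,\qquad Z''+Z=\rho\big((1+\kappa)W-2V\big),\qquad V=(-Z-\hat g)_+.\tag9$$
On compact subsets of $0<r\le R_1$ we have $\rho=1+O(h^2)$ and $r=ht+O(h^2)$. We therefore use $r$ also for the slow variable $ht$. As a function of this variable, $\hat g\to G$ in $C^2$.

Introduce the complex amplitudes
$$\alpha=-\tfrac12(W'+iW)e^{-it},\qquad\beta=\big(Z-iZ'-\tfrac i2W'\big)e^{-it}.$$
Then $W=-2\operatorname{Im}(\alpha e^{it})$ and $Z=\operatorname{Re}(\beta e^{it})$, and (9) gives
$$\alpha'=-\tfrac12\rho Ve^{-it},\qquad\beta'=\alpha-3i\alpha'+O(h^2|\alpha|).\tag{10}$$

**Lemma 4.3.** *There are $\phi_\varepsilon\in\mathbb R$ such that $e^{-i\phi_\varepsilon}\beta\to\Gamma$ and $e^{-i\phi_\varepsilon}\alpha/h\to\Gamma'$, locally uniformly in $0<r<R$.*

*Proof. Step 1: the limit equation.* On compact subsets of $(0,R)$, $\beta$ is bounded by Lemma 3.2, and $\int(W^2+V)\,dt\le Ch$ by Theorem 3.3. Thus $\alpha$ has variation $O(h)$, and the bound on $\int W^2$ gives $\alpha=O(h)$. By (10), $\beta+3i\alpha$ is uniformly Lipschitz in $r$.

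Along a subsequence, $\beta\to\beta_0$ locally uniformly and $\alpha/h\to\beta_0'$ in $L^1_{loc}$. Also, the measures $m_h=\rho V\,dr/(2h^2)$ converge weakly to some $m\ge0$. Since $V\to0$ in $L^1_{loc}(dr)$, we have $|\beta_0|\le G$.

Where $V>0$ we have $\operatorname{Re}(-\beta e^{it})>\hat g$. This forces $|\beta|=G+o(1)$ and $-e^{-it}=\beta/G+o(1)$. Passing to the limit in $d(\alpha/h)=-e^{-it}m_h$, we obtain
$$\beta_0''=\frac{\beta_0}G\,m,\qquad|\beta_0|\le G,\qquad\operatorname{supp}m\subset\{|\beta_0|=G\}.$$

*Step 2: the phase is constant.* The quantity $j=\operatorname{Im}(\bar\beta_0\beta_0')$ is constant. Where $\beta_0\neq0$ we have $|\beta_0|''=m+j^2|\beta_0|^{-3}$, and near each of its zeros $\beta_0$ is affine. So $|\beta_0|$ is convex.

As $|\beta_0|\le G\to0$ at the origin, $|\beta_0|$ is nondecreasing and $O(r)$, and $|\beta_0|''$ has finite mass near $0$. This is possible only if $j=0$. If $\beta_0$ has a zero, it vanishes to the left of it and hence identically. In all cases $\beta_0=e^{i\phi}\gamma$, where $0\le\gamma\le G$ is convex, and affine on each component of $\{\gamma<G\}$.

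*Step 3: the boundary value.* Suppose that $\gamma<G$ on some interval $[r_1,R)$, and let $\tilde\gamma$ be the affine extension of $\gamma$ beyond it. As long as $V=0$, the amplitude $\alpha$ is constant and $\beta'=\alpha+O(h^3)$. Consequently,
$$\beta=e^{i\phi}\tilde\gamma+o(1)\quad\text{and}\quad\alpha=he^{i\phi}\tilde\gamma'+o(h)\tag{11}$$
from $r_1$ up to the first point where $|\beta|=\hat g$.

If $\gamma(R-)<G(R)$, then $\tilde\gamma<G$ on some interval $[r_1,R+\delta]$. By (11), $V=0$ on this interval, contrary to Lemma 4.1. Thus $\gamma$ agrees with $G$ at both end points, and so $\gamma=\Gamma$.

Finally, $m=\Gamma''$ has no atoms, so that $\alpha/h$ converges locally uniformly. With $\phi_\varepsilon=\arg\beta$ at $r=R/2$, the limits do not depend on the subsequence. □

This gives the main result of the section.

**Theorem 4.4.** *Assume* (A) *and* (B). *The multipliers of $(\mathrm P^-_\varepsilon)$ satisfy*
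$$\mu_\varepsilon(r)=g(r)+r^{-(N-1)/2}\,\Gamma(r)\cos\big(r/\sqrt\varepsilon+\phi_\varepsilon\big)+o(1)$$
*locally uniformly in $(0,R)$. In particular, no sequence of them with $\varepsilon\to0$ converges in $L^1$ on any nonempty open subset of $K$. The controls satisfy, in $L^2_{loc}(0,R)$,*
$$u_\varepsilon=\bar u+\varepsilon\Delta^2y_c-\frac2\nu\,\varepsilon^{3/2}\,r^{-(N-1)/2}\,\Gamma'(r)\sin\big(r/\sqrt\varepsilon+\phi_\varepsilon\big)+o(\varepsilon^{3/2}).$$

*Proof.* By Lemma 4.3, $V\to0$ locally uniformly, and the first formula follows from (4). The weak limit of $\mu_\varepsilon$ is $g$, but $|\mu_\varepsilon-g|$ converges weakly to a positive function. This excludes convergence in $L^1$. The last formula follows from (8) and Lemma 4.3, because $\int V^2dr=o(1)\int V\,dr=o(h^2)$ locally. □

## 5. The number of inactive rings

A *ring* is a connected component of $\{v_\varepsilon>0\}$. Let $n_\varepsilon(I)$ be the number of rings that meet $\{|x|\in I\}$. We fix a small $r_0>0$ and consider times $t\ge t_0=r_0/h$ with $ht\le R_1$.

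**Lemma 5.1.** *At most four rings meet any $t$-interval of length one.*

*Proof.* Put $U=Z+\hat g$ and $Y=(1+\kappa)W+\widehat{Lg_\varepsilon}$. The rings are the components of $\{U<0\}$, and
$$U''+(1-2\rho\mathbf 1_{\{U<0\}})U=\rho Y,\qquad Y''+Y=\rho\big((1+\kappa)V+\widehat{L^2g_\varepsilon}\big)>0.$$
Operators $d^2/dt^2+a(t)$ with $a\le1$ obey the maximum principle on intervals of length one. Hence $\{Y\le0\}$ is an interval. Within it, $\{U\ge0\}$ is an interval, which leaves at most two rings. On each of the at most two remaining intervals, $\{U<0\}$ is an interval. □

The finer analysis uses the quantities
$$F=WZ'-ZW',\qquad\Sigma=|\beta|^2-\hat g^2,\qquad E=F-2\hat g\hat g'.$$
Direct computation gives
$$F'=\rho\big((W-V)^2+\kappa W^2+\hat gV\big)\ge0,\qquad2\operatorname{Re}(\alpha\bar\beta)=F+\tfrac12WW'.\tag{12}$$
By Lemma 4.3, $F/h\to2\Gamma\Gamma'>0$ locally uniformly in $(0,R)$. Together with (10), (6) and Lemma 2.2, this yields
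$$h+|\alpha(t)|+\int_{t_0}^tV\le CF(t),\qquad F(t)\le Ch^{-5}.\tag{13}$$

**Lemma 5.2.** *As long as $F\le1$, the amplitude $\beta$ is bounded, and for $t_1\le t_2$*
$$\Sigma(t_2)-\Sigma(t_1)=\int_{t_1}^{t_2}E+O\Big(\int_{t_1}^{t_2}V+F(t_2)^2\Big).\tag{14}$$
*The remainder is $O(F(t_2))$. There is a constant $C_0$ such that, in the same range,*
$$\int_JV\ge c\,|J|\,\sigma^{3/2}\qquad\text{if }|J|\ge2\pi\text{ and }\Sigma\ge\sigma\ge C_0F\text{ on the interval }J.\tag{15}$$

*Proof.* By (10) and (13), $\beta$ and $\hat g$ vary by $O(F(t))$ on $[t-2\pi,t]$. On this interval, therefore,
$$V(t')\ge\big(-\operatorname{Re}(\beta(t)e^{it'})-\hat g(t)-CF(t)\big)_+.$$
Integration gives first $|\beta|\le C$, by (13), and then (15). By (10) and (12),
$$(|\beta|^2)'=F+\tfrac14(W^2)'+O(V+h^2|\alpha|).$$
Integrating and using (13), we obtain (14). □

**Lemma 5.3.** *Let $J$ be intervals, depending on $\varepsilon$, on which $F=O(h)$ and $\Sigma\to0$ uniformly. Let $0\le\sigma\to0$.*

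(a) *If $\Sigma>0$ on $J$, then $(1+o(1))|J|/(2\pi)+O(1)$ rings meet $J$.*

(b) *If $\Sigma\le\sigma$ on $J$, then $\int_JV\le C(1+|J|)\sigma^{3/2}$.*

(c) *Let $|J|\to\infty$ and let $hJ$ shrink to $R$. If $\Sigma\le\sigma$ (or $\Sigma\ge\sigma$) on $J$, then $\int_JV$ is at most (or at least) $(1+o(1))\,|J|\,\sigma^{3/2}/(3\pi G(R)^2)$.*

*Proof.* With $\vartheta=t+\arg\beta-\pi$ we have
$$V=\Big(\sqrt{\hat g^2+\Sigma}\,\cos\vartheta-\hat g\Big)_+.$$
So $V\to0$, and $\vartheta'\to1$ by (10). Assertions (b) and (c) follow from
$$\frac1{2\pi}\int_{-\pi}^\pi\Big(\sqrt{G^2+\sigma}\cos\vartheta-G\Big)_+d\vartheta=(1+o(1))\frac{\sigma^{3/2}}{3\pi G^2}.$$
In (a), $V>0$ when $\cos\vartheta=1$, and $V=0$ when $\cos\vartheta\le\frac12$. Where $\cos\vartheta\ge\frac12$, we have $(Z+\hat g)''=-Z+o(1)>0$. Hence there is exactly one ring per period of $\vartheta$. □

We first count the rings in the interior of $K$.

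**Theorem 5.4.** *Assume* (A) *and* (B), *and let $I\subset(0,R)$ be a compact interval of positive length. For $(\mathrm P^-_\varepsilon)$ the following holds.*

(i) *If $\Gamma<G$ on $I$, then $n_\varepsilon(I)=0$ for small $\varepsilon$.*

(ii) *If $\Gamma=G$ and $G''>0$ in a neighborhood of $I$, then $n_\varepsilon(I)=(1+o(1))\,|I|/(2\pi\sqrt\varepsilon)$.*

*Proof.* Part (i) follows from Lemma 4.3. For (ii), it suffices by Lemma 5.3(a) to show that $\Sigma>0$ on $I$.

In a $\delta$-neighborhood of $I$ we have $\Sigma\to0$ and $|\alpha|=h(G'+o(1))$. Moreover, $W^2=2|\alpha|^2-2\operatorname{Re}(\alpha^2e^{2it})$. The integral of the last term over any subinterval is $O(h^2)$, by integration by parts and $\int|\alpha'|=O(h)$. Since $(2\hat g\hat g')'=2h^2(G'^2+GG''+o(1))$, equation (12) gives, for $t'<t''$,
$$E(t'')-E(t')\le-ch^2(t''-t')+C\int_{t'}^{t''}V+Ch^2.\tag{16}$$

Suppose that $\Sigma(t_1)\le0$ with $ht_1\in I$, and assume first that $E(t_1)\le0$. Let $\ell\le\delta/h$ be such that $\Sigma\le h^{3/2}$ on $[t_1,t_1+\ell]$. By Lemma 5.3(b), the integral of $V$ over this interval is at most $Ch^{9/4}(1+\ell)$. Then (16) and (14) give
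$$\Sigma(t_1+\ell)\le-ch^2\ell^2+Ch^2(1+\ell).$$
The right-hand side is at most $C'h^2<h^{3/2}$. By continuity, the estimate thus holds up to $\ell=\delta/h$, where it contradicts $\Sigma\to0$. If $E(t_1)>0$, the same argument applies backward in time. □

Near $r=R$, the rings are governed by the Emden–Fowler equation
$$X''=\frac{X^{3/2}}{3\pi G(R)},\qquad X(0)=X_0\ge0,\quad X'(0)=X_1>0.\tag{17}$$
Its solution blows up at a finite time $\tau_*$, and $X'$ blows up with it.

**Lemma 5.5.** *Suppose that, along a sequence $\varepsilon\to0$, there are times $T$ with $hT\to R$, $h^{-4/5}\Sigma(T)\to X_0$ and $E(T)/h\to X_1$. Then the number of rings meeting $\{t\ge T\}$ is $(\tau_*+o(1))/(2\pi h^{1/5})$.*

*Proof. Step 1: before the blow-up.* Put $X_h(\tau)=h^{-4/5}\Sigma(t)$ and $E_h(\tau)=E(t)/h$, where $t=T+h^{-1/5}\tau$. Fix $\tau_1<\tau_*$. As long as $X_h$ and $E_h$ stay bounded on $[0,\tau_1]$, we have $F=O(h)$ and $\Sigma\to0$. Then (14) gives
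$$X_h(\tau)=X_0+\int_0^\tau E_h+o(1).$$
Moreover, $E'=(G(R)+o(1))V+O(h^2)$ by (12). Applying Lemma 5.3(c) on short $\tau$-intervals, we get
$$E_h(\tau)=X_1+\int_0^\tau\frac{(X_h)_+^{3/2}}{3\pi G(R)}+o(1).$$
By Gronwall's lemma and continuation, $(X_h,E_h)\to(X,X')$ uniformly on $[0,\tau_1]$.

Let $T_1=T+h^{-1/5}\tau_1$. Since $X>0$ for $\tau>0$, Lemmas 5.3(a) and 5.1 show that $(\tau_1+o(1))/(2\pi h^{1/5})$ rings meet $[T,T_1]$. Given any large $\Lambda$, we can choose $\tau_1$ so close to $\tau_*$ that $F(T_1)\ge\Lambda h$. Then $\Sigma(T_1)>0$, and $E\ge F/2$ for $t\ge T_1$.

*Step 2: until $F=\frac12$.* Let $t\ge T_1$ and $f=F(t)\le\frac12$. Put $\ell=C_1f^{-1/5}$ with a large constant $C_1$. We claim that $F(t+2\ell)>2f$.

Otherwise (14) gives $\Sigma\ge f\ell/2-Cf\ge f\ell/4$ on $[t+\ell,t+2\ell]$. Then (12) and (15) yield
$$f\ge c\,\ell\,(f\ell)^{3/2}=c\,C_1^{5/2}f,$$
which is false for large $C_1$. Summing the doubling times, we see that $F$ exceeds $\frac12$ within time $C(\Lambda h)^{-1/5}$ after $T_1$. By Lemma 5.1, this stage contains at most $C(\Lambda h)^{-1/5}$ rings.

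*Step 3: the remaining rings.* Let $V(t)=0$ and $F(t)\ge\frac12$. Put $J=[t-\pi,t+\pi]$ and $q=F(t+\pi)-F(t-\pi)$. By (9) and (12), the functions $W-V$, $P''+P$ and $W''$ are $O(\sqrt q)$ in $L^2(J)$. So, up to $O(\sqrt q)$ in $C^1(J)$, the function $P$ is a sinusoid and $W$ is affine.

From $P\ge-\hat g-|W-V|$ we get $\|P\|_{C^1(J)}\le C(1+\sqrt q)$. From $W\ge-|W-V|$ we get $W\ge-C\sqrt q$ on $J$. Furthermore, $V(t)=0$ means $W(t)\le P(t)+\hat g(t)$. Hence
$$|W(t)|+|W'(t)|\le C(1+\sqrt q).$$
If $q\le1$, then $\|W\|_{L^1(J)}\le\|V\|_{L^1(J)}+\|W-V\|_{L^1(J)}\le C\sqrt q$, which improves this bound to $C\sqrt q$. In both cases
$$F(t)=(WP'-PW')(t)\le C(\sqrt q+q).$$
As $F(t)\ge\frac12$, this implies $q\ge cF(t)$, and so $F(t+\pi)\ge(1+c)F(t-\pi)$.

Since $F\le Ch^{-5}$, there are only $O(|\log h|)$ disjoint intervals $J$ of this kind. By Lemmas 5.1 and 4.1, this stage contains $O(|\log h|)$ rings. Letting $\tau_1\to\tau_*$ and $\Lambda\to\infty$ completes the proof. □

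To state the main result, let
$$\omega=\frac{\Gamma'(R-)-G'(R)}{G(R)}\ge0,\qquad c_*=\frac{(15\pi)^{2/5}}{4\pi}\int_0^\infty\frac{dx}{\sqrt{1+x^{5/2}}}\approx1.77 .$$

**Theorem 5.6.** *Assume* (A) *and* (B). *For $(\mathrm P^-_\varepsilon)$ and every sufficiently small $\delta>0$,*
$$\lim_{\varepsilon\to0}\ \varepsilon^{1/10}\,n_\varepsilon\big([R-\delta,R+\delta]\big)=\begin{cases}c_*\,\omega^{-1/5}&\text{if }\omega>0\\ \infty&\text{if }\omega=0.\end{cases}$$

*Proof.* Let $\omega>0$. Then $\Gamma<G$ on $[R-\delta,R)$, and the affine extension of $\Gamma$ crosses $G$ at $R$. Let $T$ be the first time after $(R-\delta)/h$ with $\Sigma(T)=0$. No ring occurs between these two times. By (11) and (12), $hT\to R$ and $E(T)/h\to2G(R)^2\omega$.

So Lemma 5.5 applies with $X_0=0$ and $X_1=2G(R)^2\omega$. The function $x=X/G(R)^2$ satisfies $x'^2=4\omega^2+4x^{5/2}/(15\pi)$. Separation of variables gives $\tau_*=2\pi c_*\omega^{-1/5}$.

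Now let $\omega=0$ and fix $\theta\in(0,1)$. The locally uniform limit $2(\Gamma\Gamma'-GG')$ of $E/h$ tends to zero as $r\uparrow R$. Choose $r_1<R$ such that its modulus is below $\theta/4$ on $[r_1,R)$. Let $T_1$ be the first time after $r_1/h$ with $E=\theta h$.

This time exists, and $hT_1\to R$. Indeed, otherwise (13) would give $\int V=O(h)$ on a fixed $r$-interval beyond $R$, where $v_\varepsilon\to\bar y-y_c>0$.

Let $T_0$ be the last time before $T_1$ with $E=\theta h/2$. Then also $hT_0\to R$. On $[T_0,T_1]$ we have $E'=O(V)+O(h^2)$, and $h^2(T_1-T_0)=o(h)$. Hence $V(T)>0$ for some $T\in[T_0,T_1]$. At this time $\Sigma(T)>0$ and $\theta h/2\le E(T)\le\theta h$.

Write $\Sigma(T)=k(\theta h)^{4/5}$ and put $\ell=(\theta h)^{-1/5}$. We compare $F(T)$ with the value of $F$ at a fixed radius close to $R$. Since $\Gamma\Gamma'(R-)=GG'(R)$, equation (12) gives
$$\int_{T-\ell}^TV\le C\theta h .$$
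On the other hand, (14) gives $\Sigma\ge(k-2)(\theta h)^{4/5}$ on $[T-\ell,T]$. If $k\ge3$, then (15) bounds the same integral from below by $c(k-2)^{3/2}\theta h$. Therefore $k\le C$, independently of $\theta$.

Along subsequences, Lemma 5.5 thus applies with $X_0\le C\theta^{4/5}$ and $X_1\le\theta$. Equation (17) is invariant under $X\mapsto\theta^{4/5}X(\theta^{1/5}\,\cdot)$, so $\tau_*\ge c\,\theta^{-1/5}$. Since $\theta$ is arbitrary, the assertion follows. □

## 6. Examples

Every smooth radial $g$ that is positive on $\{|x|\le R\}$ occurs under (A) and (B). To see this, take $R_0>R$ and $b=2$. Let $w=0$ for $r\le R$. For $r>R$, let $w$ be the radial solution of
$$\nu\Delta^2w+w=-g,\qquad w(R)=w'(R)=w''(R)=0,\quad w'''(R)=1.$$
Choose $R_2\in(R,R_0)$ such that $w>0$ and $|\Delta w|<\frac12$ on $(R,R_2]$, and let $\Omega'=\{|x|<R_2\}$. Put $\bar u=1-\Delta w$ in $\Omega'$. Extend it smoothly and radially, with $0<\bar u<2$ in $\Omega$, $\bar u(R_0)=0$ and $\bar u'(R_0)<0$.

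In $\Omega'$ we then have $\bar y=S\bar u=y_c+w$, where $y_c=c_0-|x|^2/(2N)$ with a suitable constant $c_0$. Finally, set
$$y_d=y_c-g\ \text{ for }r<R_2,\qquad y_d=\nu\Delta^2\bar y+\bar y\ \text{ for }r>R .$$
The two definitions agree on the overlap. The multiplier $\bar\mu$ is $g\mathbf 1_K$ plus $\nu$ times the surface measure of $\partial K$, and (A) and (B) hold.

**Constant density in the plane.** Let $N=2$ and $g=1$. Then $\Gamma=r/\sqrt R$ and $\omega=1/(2R)$. The multipliers of $(\mathrm P^-_\varepsilon)$ are
$$\mu_\varepsilon=1+\sqrt{r/R}\,\cos\big(r/\sqrt\varepsilon+\phi_\varepsilon\big)+o(1).$$
Outside any fixed small disc around the origin, the number of rings is asymptotic to $c_*(2R)^{1/5}\varepsilon^{-1/10}$.

**Constant density for $N\ge3$.** Here $\Gamma=G$, so that $\mu_\varepsilon=1+\cos(r/\sqrt\varepsilon+\phi_\varepsilon)+o(1)$ for $g=1$. If $N\ge4$, the rings fill the whole contact ball with mean spacing $2\pi\sqrt\varepsilon$. The case $N=3$ is borderline. There our results show only that the number of rings near $R$ grows faster than $\varepsilon^{-1/10}$ and is $O(\varepsilon^{-1/2})$.

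**A transition inside the contact set.** Let $N=2$, $g=1+r^2$ and $R>1/\sqrt3$. Then $\Gamma<G$ on $(0,1/\sqrt3)$, while $\Gamma=G$ and $G''>0$ on $(1/\sqrt3,R)$. Compact subsets of $0<r<1/\sqrt3$ are eventually active, and the annulus $1/\sqrt3<r<R$ is filled with rings. The radius $1/\sqrt3$ plays no role in (P) itself.

In each of these examples, the active set of $(\mathrm P^+_\varepsilon)$ is a single ball for small $\varepsilon$. Whether the minus sign produces oscillations for every smooth contact set with $g>0$ remains open.
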